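# Convex Least Squares Overfits Catastrophically on Smooth Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over all convex functions is a classical estimator with no tuning parameter. It converges in the interior of the domain and misbehaves at the boundary, but whether its population risk converges for multivariate inputs has remained open. We settle this question for positively curved domains and for polytopes. On a ball in dimension $d\ge2$, or any smooth domain with positive curvature, the smallest excess squared risk among all least squares solutions has order $n^{(d-3)/(d+1)}$ in probability. It therefore vanishes for $d=2$, stays of constant order for $d=3$, and diverges for $d\ge4$. For the $L_p$ risk, consistency is possible exactly when $p<(d+1)/(d-1)$. On polytopes, in contrast, a natural solution is consistent for every $p$, and is minimax optimal up to logarithms for $d\le4$. The cause of the divergence is a form of the spikes that Joshi, Vardi and Srebro found in univariate ReLU networks.

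## 1 Introduction

Shape constraints promise nonparametric regression without tuning. If the target is known to be convex, one can minimize the training error over all convex functions and rely on convexity to keep the noise out. This estimator goes back to Hildreth (1954) and is widely used in econometrics and operations research (Kuosmanen, 2008). Given a sample $S=\{(x_i,y_i)\}_{i=1}^n$ with inputs in a convex body $\Omega\subset\mathbb R^d$, a *least squares estimator* (LSE) is any

$$f\in\arg\min\Big\{\sum_{i=1}^n(y_i-g(x_i))^2\;:\;g:\Omega\to\mathbb R\text{ convex}\Big\}.\tag{1}$$

LSEs converge uniformly on compact subsets of the interior (Seijo and Sen, 2011; Lim and Glynn, 2012), but near the boundary they fit the noise (Mazumder et al., 2019). Existing multivariate risk bounds avoid this difficulty in one of two ways. Some add to (1) a bound on the values or on the Lipschitz constant (Lim, 2014; Balázs et al., 2015; Han and Wellner, 2016; Kur et al., 2019). Others measure the error only at the training inputs, placed on a grid in a polytope (Kur et al., 2024, who leave smooth domains aside). Does the estimator (1) itself predict well at a fresh input?

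**Why convergence in probability?** Balázs et al. (2015) observed in one dimension that the *expected* squared risk can be infinite. Han and Wellner (2016, Section 3.3) use this example to motivate a boundedness constraint. However, an infinite expectation can come from rare samples, and it does not tell us what happens on a typical one.

**Noisy convex regression.** Throughout, $d\ge2$ is fixed and $\mu$ is the uniform distribution on $\Omega$. The sample is i.i.d. with

$$x_i\sim\mu,\qquad y_i=f^*(x_i)+\epsilon_i,\qquad\epsilon_i\sim\mathcal N(0,\sigma^2)\text{ independent of }x_i,\tag{2}$$

where $\sigma>0$ and $f^*$ is any Lipschitz convex function. We measure the error by
$$\mathcal R_p(f):=\int_\Omega|f-f^*|^p\,d\mu .$$
In particular, $\mathcal R_2$ is the excess prediction risk under the square loss.

**From ReLU spikes to convex spikes.** Joshi, Vardi and Srebro (2024) studied minimum-norm ReLU networks that interpolate noisy univariate data. Unusually close inputs with different labels create steep chords, which the network is forced to continue across a gap of ordinary length. The resulting spikes have heights with a power-law tail, and they make the $L_p$ risk diverge exactly when $p\ge2$.

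A convex function must also lie above the continuation of each of its chords. In the interior this is harmless, because other data points lie in the way and prevent the LSE from following the noise. At a vertex of the convex hull of the inputs nothing lies in the way, and a high enough label is fitted exactly.

Suppose such a vertex protrudes from the hull of the other inputs by only a fraction $\tau$ of the usual gap between the hull and $\partial\Omega$. Then every convex function with these fitted values climbs to height about $1/\tau$ on a set of measure about $1/n$. On a positively curved domain the number of vertices has order

$$N:=n^{(d-1)/(d+1)}\tag{3}$$

(see Bárány and Larman, 1988). The smallest $\tau$ should therefore be about $1/N$, which suggests a risk of order $N^p/n$.

### 1.1 Our Contribution

**Effect of the dimension on the squared risk.** Let $\partial\Omega$ be $C^2$ with positive curvature. Theorems 1 and 2 of Section 4 show that

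$$\inf_{f\text{ LSE}}\mathcal R_2(f)=\Theta_{\mathbb P}\big(n^{(d-3)/(d+1)}\big).\tag{4}$$

Here $X_n=\Theta_{\mathbb P}(a_n)$ means that $X_n/a_n$ and $a_n/X_n$ are both bounded in probability. Borrowing the terms of Mallinar et al. (2022), the overfitting is **benign** for $d=2$, **tempered** for $d=3$, and **catastrophic** for $d\ge4$.

Even for $d=2$, the rate $n^{-1/3}$ is far from optimal. On a ball, the minimax rate over bounded convex functions is $n^{-2/(d+1)}$, and the bounded LSE attains it, both up to logarithms (Han and Wellner, 2016; Kur et al., 2019).

**The threshold for the $L_p$ risk.** On the same domains, some LSE satisfies $\mathcal R_p\to0$ in probability if and only if
$$p<p_d:=\frac{d+1}{d-1}.$$
The negative half holds on every convex body with $C^2$ boundary, with no curvature assumption.

**Smooth domains vs. polytopes.** On a polytope, a natural LSE is bounded by a power of $\log n$ with high probability (Theorem 3 of Section 5). It is consistent for every $p$, and it inherits the rates of the bounded LSE up to logarithms. Thus in dimension four the same estimator is nearly minimax on the cube and has diverging risk on the ball.

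**Discussion and takeaways.** Problem (1) determines $f$ only at the inputs, so one might hope to cure its boundary behavior by a good choice among its solutions. Our lower bound rules this out, because it holds for all solutions at once. It covers the minimum-norm subgradient rule of Liao et al. (2024). It also covers any convex model that can represent maxima of $n$ affine functions and is trained to global optimality without regularization.

The large errors occur on a set of vanishing measure. Clipping the predictions restores consistency (Lemma 3.3), but gives up convexity.

Our upper bounds concern one explicit solution. Some such choice is necessary, since one can add to an LSE any convex function that vanishes on the hull. We do not treat domains that are neither smooth nor polytopes, and for $p<\min\{2,p_d\}$ we do not claim the exact rate.

**Comparison with earlier work.** Besides the example of Balázs et al., the closest negative results are those of Ghosal and Sen (2017) on an interval and Liao et al. (2024) on a cube. They show that at an endpoint or a corner the LSE is inconsistent and its subgradients are not bounded in probability. These pointwise statements do not decide the risk, and by Theorem 3 the risk on the cube in fact vanishes. To our knowledge, ours are the first population-risk rates for (1) with $d\ge2$, and the first proof that its risk can fail to vanish in probability.

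The spike mechanism is due to Joshi et al. Their interpolator has an explicit local description, so they can analyze separate blocks of the sample. Here every fitted value depends on the whole sample, and most of our work goes into handling this dependence.

## 2 Review: Convex Least Squares

The vectors $(g(x_i))_{i\le n}$ with $g$ convex form a closed convex cone. All LSEs share the same *fitted values* $\theta_i$, given by the projection of $(y_i)$ onto this cone (Seijo and Sen, 2011). Hence

$$\sum_i(y_i-\theta_i)(g(x_i)-\theta_i)\le0\qquad\text{for every convex }g.\tag{5}$$

A *piece* is an affine function $a$ such that $a(x_i)\le\theta_i$ for all $i$, with equality at $d+1$ affinely independent inputs. These inputs span a *contact simplex* of $a$. The pieces correspond to the lower facets of the convex hull of the points $(x_i,\theta_i)$, so
$$\hat f_S:=\max\{a:\ a\text{ is a piece}\}$$
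is an LSE. It is the usual piecewise affine fit, with its pieces continued beyond the hull of the inputs. For affine $\ell$, the pieces of $\hat f_S-\ell$ are the functions $a-\ell$.

**Conventions.** After translating and scaling, $\Omega$ contains the unit ball $B(0,1)$. The target is $L$-Lipschitz and $|f^*|\le M$. We write $\#A$ for the number of inputs in $A$. A *cap* is the intersection of $\Omega$ with a half-space, and its *depth* is its width in the direction normal to that half-space.

Constants $c,C>0$ may depend on $d,\Omega,L,M,\sigma$ and may change from line to line, while numbered constants stay fixed. All statements are for $n$ large enough.

## 3 Warm up: the truncated error vanishes on every domain

We first show that the risk can only stay large because of tall spikes. Put $\kappa=1/(d+1)$. Since $d\ge2$, we can fix $b$ with $\frac{d+1}{d+3}<b<1-\kappa$. Let $\gamma=1-\kappa-b$, and note that $0<\gamma<b$.

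**Definition 3.1.** Let $Q\subseteq\Omega$ be a convex body and $\nu=n\mu(Q)$. We call $Q$ *regular* if $|\epsilon_i|\le\nu^\gamma$ whenever $x_i\in Q$, and every convex $A\subseteq Q$ satisfies
$$|\#A-n\mu(A)|\le\nu^b\qquad\text{and}\qquad\Big|\sum_{x_i\in A}\epsilon_i\Big|\le\nu^b .$$

**Lemma 3.2.** *For every $q>0$ there is $C_q$ such that for every $Q$ and all values of $x_1,\dots,x_{d+1}$,*
$$\mathbb P[Q\text{ is not regular}\mid x_1,\dots,x_{d+1}]\le C_q\nu^{-q}.$$

In particular, $\Omega$ itself is regular with probability tending to one.

**Lemma 3.3.** *Let $\rho=n^{-\kappa/(d+3)}$. If $\Omega$ is regular, then every LSE $f$ satisfies:*

1. $\sum_i(\theta_i-f^*(x_i))^2\le Cn^{1-\kappa}$;
2. $\int\min\{|f-f^*|,1\}^2\,d\mu\le Cn^{-\kappa}$;
3. $f\ge f^*-C_1\rho$ *on all of $\Omega$.*

The proofs are in Appendix A. They reduce convex functions to their level sets, as Kur et al. (2019) do for the bounded LSE. The third item says that spikes can only point upward.

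## 4 Convex least squares on smooth domains

In this section $\partial\Omega$ is $C^2$. Fix a compact set $U\subseteq\partial\Omega$ of positive surface measure on which all principal curvatures are positive. Such a set exists around a point of $\Omega$ farthest from the origin. If the curvature is positive everywhere, we take $U=\partial\Omega$.

### 4.1 Characterizing the fit near the boundary

Only a vanishing fraction of the inputs are near the boundary, so Lemma 3.3 says little about their fitted values. We control these values by comparing $\hat f_S$ with the function obtained by deleting some of its pieces. Local perturbations of this general kind were used for Lipschitz least squares by Schmidt-Hieber and Zamolodtchikov (2024). The following lemma holds on every domain.

**Lemma 4.1.** *Let $\ell$ be affine with $F:=\hat f_S-\ell\ge0$ on $\Omega$. Delete some pieces of $F$, let $g$ be the maximum of $0$ and the remaining pieces, and put $w=F-g$. Then $0\le w\le F$, and $w(x)>0$ only if a deleted piece is positive at $x$. Moreover,*
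$$\sum_iw(x_i)^2\le\sum_iw(x_i)\,(y_i-\ell(x_i)).$$

For $z\in U$ with inner unit normal $\mathbf u_z$, let $Q(z,s)=\{x\in\Omega:\langle x-z,\mathbf u_z\rangle\le s\}$. Curvature is used through the next lemma.

**Lemma 4.2.** *For all small enough $s$, uniformly in $z\in U$,*

$$\mu(Q(z,s))\asymp s^{(d+1)/2},\qquad\partial\Omega\cap B(z,c\sqrt s)\subseteq Q(z,s)\subseteq B(z,C\sqrt s).\tag{6}$$

*There is also $c_0\in(0,1)$ with the following property. Let $a$ be affine, with $a(x)>0$ for some $x\in Q(z,s/100)$ and $a\ge0$ somewhere in $\Omega\setminus Q(z,s)$. Then*
$$\mu\big(Q(z,s)\cap\{a\ge a(x)/2\}\big)\ge c_0\,\mu(Q(z,s)).$$

The usual gap between the hull and the boundary is $h:=N/n=n^{-2/(d+1)}$. We consider caps whose depths increase geometrically from $h$ to $\rho$. Set
$$C_0=\sqrt{8/c_0},\qquad\zeta=\frac1{4(d+3)},\qquad\lambda=\max\{100,(4C_0)^{1/\zeta}\},$$
and define
$$Q_k=Q_k(z):=Q(z,\lambda^kh),\qquad\nu_k:=n\mu(Q_k)\asymp\lambda^{k(d+1)/2}.$$

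Let $k_1$ be the least integer with $\lambda^{k_1}h\ge\rho$. Let $k_0\ge0$ be a constant such that $\nu_k^b\le c_0\nu_k/2$ for $k_0\le k\le k_1$. Finally, let $J(z)$ be the least $j\ge k_0$ such that $Q_k(z)$ is regular for all $j\le k\le k_1$. Lemma 3.2 and a union bound give, for every $q$ and $j$,

$$\mathbb P[J(z)\ge j\mid x_1,\dots,x_{d+1}]\le C_q\lambda^{-qj}.\tag{7}$$

Choose an $L$-Lipschitz affine minorant of $f^*$ that touches it at $z$, and let $\ell_z$ be this function minus $C_1\rho$.

**Lemma 4.3.** *There is a constant $C_2$ such that the following holds. Suppose $\Omega$ is regular, let $z\in U$, and put $F=\hat f_S-\ell_z$. Then $F\ge0$, and:*

1. *If $J(z)\le k\le k_1$, then $\sum_{x_i\in Q_k}F(x_i)^2\le C_2\nu_k$.*
2. *If $J(z)\le k<k_1$, then every piece of $F$ that exceeds $C_2$ somewhere on $Q_k$ is negative on $\Omega\setminus Q_{k+1}$.*

In words, near a typical boundary point the fitted values are bounded, and a tall piece is confined to a cap containing a bounded number of inputs. The proof, in Appendix B, passes from large caps to small ones and stops at the random scale $J(z)$. This scheme is borrowed from large-scale regularity theory in homogenization (Armstrong and Smart, 2016).

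### 4.2 Benign and tempered overfitting for $L_p$ with $p\le p_d$

**Theorem 1.** *Let $\partial\Omega$ be $C^2$ with positive curvature, and let $S$ follow (2). Then $\max_\Omega|\hat f_S|=O_{\mathbb P}(N)$, and for every $p>1$,*
$$\mathcal R_p(\hat f_S)=O_{\mathbb P}\Big(\frac{N^p}{n}+n^{-\min\{p,2\}/(2d+2)}\Big).$$

Since $N^p/n=n^{p/p_d-1}$, the risk vanishes for $1<p<p_d$, and then also for $p=1$ by Jensen's inequality. It is bounded in probability for $p=p_d$. The first term dominates whenever $p\ge\min\{2,p_d\}$.

To see why the theorem holds, consider a piece that reaches a large height $t$. By Lemma 4.3, its contact simplex lies in a small cap, and the piece is bounded at the corners of that simplex. So the simplex fills only an $O(1/t)$ fraction of the cap. This has probability $O(1/t)$ in each of about $N$ caps, and integrating the tail up to height $N$ gives $N^p/n$. The proof is in Appendix C.

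### 4.3 Catastrophic overfitting for $L_p$ with $p>p_d$

**Theorem 2.** *Let $\partial\Omega$ be $C^2$, and let $S$ follow (2). For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$, with probability at least $1-\eta$, every LSE $f$ satisfies*
$$\mu\{f-f^*\ge c_\eta N\}\ge\frac{c_\eta}n,\qquad\text{and hence}\qquad\mathcal R_p(f)\ge c_\eta^{\,p+1}\,\frac{N^p}n\quad\text{for all }p\ge1.$$

Thus no LSE is consistent for $p=p_d$, and the risk of every LSE tends to infinity in probability for $p>p_d$. Together with Theorem 1, this proves (4).

The difficulty is to find a nearly flat vertex whose neighbors have low fitted values, with no independence available. We argue indirectly. Suppose that $S$ admits an LSE with no spike of height about $N/A$, and add one more example. With probability of order $A/n$, it lands within distance $A/n$ outside the hull and has a high label. It then creates such a spike without changing any other fitted value.

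On the other hand, a spike is forced by just $d+1$ examples, so at most $d+1$ examples in a sample can play this role. By symmetry, the last example does so with probability at most $(d+1)/(n+1)$. Hence samples without a spike have probability $O(1/A)$. This leave-one-out count is in the spirit of Efron's (1965) identity and of the classical bound for support vectors (Vapnik, 1998). The proof is in Appendix D.

## 5 Convex least squares on polytopes

The hull of a sample from a polytope has only about $(\log n)^{d-1}$ vertices, so the spikes should be low. Let $r_n=n^{-4/(d+4)}$ for $d\le4$, and $r_n=n^{-2/d}$ for $d\ge5$.

**Theorem 3.** *Let $\Omega$ be a polytope, and let $S$ follow (2). There is $C$ such that*
$$\lim_{n\to\infty}\mathbb P\Big[\max_\Omega|\hat f_S|\le(\log n)^C\Big]=1\qquad\text{and}\qquad\mathcal R_2(\hat f_S)=O_{\mathbb P}\big(r_n(\log n)^C\big).$$
*Moreover, $\mathcal R_p(\hat f_S)\to0$ in probability for every $p\ge1$.*

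For $d\le4$, $r_n$ is the minimax rate (Han and Wellner, 2016). So on a polytope, dropping the boundedness constraint costs at most logarithmic factors in the known rates, when these are understood in probability. The proof, in Appendix E, applies Lemma 4.1 repeatedly, halving the number of high fitted values at each step.

## A Omitted Proofs from Section 3

**Proof of Lemma 3.2.** We may assume that $\nu$ is large. The condition on $|\epsilon_i|$ fails with conditional probability at most $(\nu+d+1)\,\mathbb P[|\epsilon_1|>\nu^\gamma]$, which decays faster than any power of $\nu$. For the other two conditions it suffices to treat compact $A$. Indeed, any convex set is approximated in measure from inside by compact convex sets containing the same inputs.

We use the bracketing form of Bronshtein's (1976) theorem (van der Vaart and Wellner, 1996, Corollary 2.7.9). For $\eta\in(0,1)$, it gives $\exp(C\eta^{-(d-1)/2})$ pairs $A^-\subseteq A^+$ with $\mathrm{vol}(A^+\setminus A^-)\le\eta$, such that every compact convex subset of $B(0,d)$ lies between the sets of some pair. By John's theorem, an affine image of $Q$ lies between $B(0,1)$ and $B(0,d)$. So the same holds for subsets of $Q$, with $A^+\subseteq Q$ and $\mu(A^+\setminus A^-)\le C\eta\,\mu(Q)$.

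Take $\eta=\nu^{-2/(d+3)}$ and fix $b'$ with $\frac{d+1}{d+3}<b'<b$. Let $\xi_i$ be one of $1$, $\epsilon_i$ or $|\epsilon_i|$. For a fixed set $A'\subseteq Q$, Bernstein's inequality shows that $\sum_{i>d+1}\xi_i\mathbf 1\{x_i\in A'\}$ is within $\nu^{b'}$ of its mean, except with probability $2\exp(-c\nu^{2b'-1})$.

There are $\exp(C\nu^{(d-1)/(d+3)})$ pairs, and $2b'-1>\frac{d-1}{d+3}$. So these bounds hold for all the sets $A^-$ and $A^+\setminus A^-$ at once, except with probability $C\exp(-c\nu^{2b'-1})$. Both quantities in Definition 3.1 are then at most $C(\nu^{b'}+\eta\nu+\nu^\gamma)$, where the last term accounts for the first $d+1$ examples. This is at most $\nu^b$ for large $\nu$. ∎

We record one consequence of regularity. If $Q$ is regular, $g$ is convex on $Q$ and $\tau>0$, then

$$\Big|\sum_{x_i\in Q}\epsilon_ig(x_i)\Big|\le3\tau\nu^b+\nu^\gamma\sum_{x_i\in Q}(|g(x_i)|-\tau)_+ .\tag{8}$$

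Indeed, $g$ clipped to $[-\tau,\tau]$ equals $\tau-\int_{-\tau}^\tau\mathbf 1\{g\le t\}\,dt$, and the sets $\{g\le t\}$ are convex. This gives the first term, and the part removed by clipping gives the second. We will combine (8) with the inequality $(u-\tau)_+\le u^2/(4\tau)$.

**Proof of Lemma 3.3.** *Item 1.* Put $e_i=\theta_i-f^*(x_i)$. Taking $g=f^*$ in (5) gives $\sum e_i^2\le\sum\epsilon_ie_i$. Apply (8) to $f$ and to $f^*$, with $Q=\Omega$ and $\tau=M+n^\gamma$. Since $(|\theta_i|-\tau)_+\le e_i^2/(4n^\gamma)$, we get
$$\sum e_i^2\le6(M+n^\gamma)n^b+\tfrac14\sum e_i^2 .$$
The claim follows from $b+\gamma=1-\kappa$.

*Item 2.* Let $\bar f$ be $f$ clipped to $[-M-1,M+1]$. Then
$$\min\{|f-f^*|,1\}\le|\bar f-f^*|\le|f-f^*|.$$
The functions $V_1=M+1-\bar f$ and $V_2=M+1-f^*$ take values in $[0,2M+2]$ and have convex superlevel sets. Each product
$$V_jV_k=\iint_{[0,2M+2]^2}\mathbf 1\{V_j>s,\ V_k>t\}\,ds\,dt$$
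is therefore an integral of indicators of convex sets. By regularity, the sample mean and the $\mu$-mean of $(\bar f-f^*)^2=(V_1-V_2)^2$ differ by at most $Cn^{b-1}$. Now use item 1.

*Item 3.* First, $f\le M+1$ on $B(0,1/2)$. Otherwise, a supporting hyperplane shows that $f>M+1$ on a half-ball of radius $1/2$, contradicting item 2. For $x\in\Omega$ and $x'\in(1-\rho)x+\rho B(0,1/2)$, convexity and the Lipschitz bound now give
$$f(x')-f^*(x')\le(1-\rho)(f(x)-f^*(x))+C\rho .$$
If $f(x)-f^*(x)<-C_1\rho$ with $C_1$ large, then $f-f^*\le-\rho$ on a ball of radius $\rho/2$. The integral in item 2 is then at least $c\rho^{d+2}$. This contradicts its upper bound $Cn^{-\kappa}=C\rho^{d+3}$. ∎

## B Omitted Proofs from Section 4.1

**Proof of Lemma 4.1.** The first claims hold because $F$ is nonnegative and is the maximum of its pieces. Applying (5) to the convex function $g+\ell$ gives $\sum w(x_i)(y_i-\theta_i)\ge0$. Hence
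$$\sum w(x_i)(y_i-\ell(x_i))\ge\sum w(x_i)F(x_i)\ge\sum w(x_i)^2.\qquad∎$$

**Proof of Lemma 4.2.** Near $z$, the boundary consists of the points $z+v+\phi_z(v)\mathbf u_z$ with $v\perp\mathbf u_z$. By Taylor's theorem and compactness, $\phi_z(v)=(1+o(1))|P_zv|^2$ as $v\to0$, uniformly in $z\in U$. Here $P_z$ is symmetric with eigenvalues in $[c,C]$. Consider the affine map
$$T(z+v+t\mathbf u_z)=(P_zv/\sqrt s,\ t/s).$$
For small $s$ the convex set $Q(z,s)$ stays in this coordinate neighborhood, and

$$\{(v,t):1.1|v|^2\le t\le1\}\subseteq T(Q(z,s))\subseteq\{(v,t):0.9|v|^2\le t\le1\}.\tag{9}$$

Together with the expansion of $\phi_z$, this gives (6).

For the last claim, let $x'\in\Omega\setminus Q(z,s)$ satisfy $a(x')\ge0$. Move $x'$ toward $x$ until it reaches the base of the cap, which keeps $a(x')\ge0$. In the coordinates given by $T$, the point $x$ has $t\le0.01$ and $x'$ has $t=1$. By (9), their midpoint has $0.5\le t\le0.505$ and $|v|\le0.58$.

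Since $1.1\cdot0.63^2<0.45$, the ball of radius $0.05$ around the midpoint lies in $T(Q(z,s))$. We have $a\ge a(x)/2$ at the midpoint, and hence on half of this ball. The volume of $T(Q(z,s))$ is bounded by (9), which proves the claim. ∎

**Proof of Lemma 4.3.** Lemma 3.3 gives $F\ge0$. For $J(z)\le k\le k_1$, define $m_k\ge0$ by
$$m_k^2=\frac1{\nu_k}\sum_{x_i\in Q_k}F(x_i)^2 .$$
We use three facts for $k$ in this range.

- By regularity and the choice of $k_0$, we have $\#Q_k\le2\nu_k$. Also, every convex subset of $Q_k$ of measure at least $c_0\mu(Q_k)$ contains at least $c_0\nu_k/2$ inputs.
- By (6) and $\lambda^kh\le\lambda\rho$, we have $0\le f^*-\ell_z\le C\sqrt\rho$ on $Q_k$.
- Since $\lambda^kh\le1$, we have $\sqrt\rho=h^\zeta\le\lambda^{-\zeta k}$. Also, $\nu_k^{-\kappa/2}\le C\lambda^{-k/4}\le C\lambda^{-\zeta k}$.

Fix $J(z)\le k<k_1$, and write $m=m_{k+1}$ and $\nu=\nu_{k+1}$.

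*Step 1: tall pieces are confined.* Suppose that a piece $a$ of $F$ has $a(x)>C_0m$ for some $x\in Q_k$. We claim that $a<0$ on $\Omega\setminus Q_{k+1}$. Otherwise, by Lemma 4.2, at least $c_0\nu/2$ inputs in $Q_{k+1}$ satisfy $F\ge a\ge a(x)/2$. This gives $m^2\ge c_0a(x)^2/8>m^2$, a contradiction.

*Step 2: deleting the tall pieces.* We show that

$$m_k\le2C_0\,m_{k+1}+C\lambda^{-\zeta k}.\tag{10}$$

If $m=0$ then $m_k=0$, so assume $m>0$. Apply Lemma 4.1, deleting the pieces from Step 1. Then $g\le C_0m$ on $Q_k$, and $w=0$ outside $Q_{k+1}$. With all sums taken over $x_i\in Q_{k+1}$,
$$\sum w(x_i)^2\le\sum w(x_i)(f^*-\ell_z)(x_i)+\sum\epsilon_iF(x_i)-\sum\epsilon_ig(x_i).$$

By Cauchy–Schwarz and $w\le F$, the first sum on the right is at most $C\sqrt\rho\,\nu m$. For the other two, use $0\le g\le F$ and apply (8) with $\tau=m\nu^{(1-b+\gamma)/2}$. Each has absolute value at most
$$3\tau\nu^b+\frac{\nu^{1+\gamma}m^2}{4\tau}\le4m\nu^{1-\kappa/2}.$$
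Thus $\sum w(x_i)^2\le C\nu m\lambda^{-\zeta k}$. Now sum $F^2\le2g^2+2w^2$ over the inputs in $Q_k$ and use $\nu\le C\nu_k$. We get
$$m_k^2\le4C_0^2m^2+Cm\lambda^{-\zeta k},$$
which implies (10).

*Step 3: iteration.* We have $\nu_{k_1}\ge cn\rho^{(d+1)/2}$ and $n^{-\kappa}=\rho^{d+3}$. So item 1 of Lemma 3.3 gives
$$m_{k_1}^2\le C\rho^{\,d+3-(d+1)/2}+C\rho\le C\rho,$$
and therefore $\lambda^{\zeta k_1}m_{k_1}\le C$. Since $\lambda^\zeta\ge4C_0$, inequality (10) gives
$$\lambda^{\zeta k}m_k\le\tfrac12\lambda^{\zeta(k+1)}m_{k+1}+C .$$
By downward induction, $m_k\le C$ for all $J(z)\le k\le k_1$. This is item 1, and item 2 then follows from Step 1. ∎

## C Proof of Theorem 1

We need the following lemma, which we prove after the theorem.

**Lemma C.1.** *Let $\Delta$ be the simplex spanned by $d+1$ independent uniform points of a convex body $Q$. Then $\mathbb P[\mathrm{vol}\,\Delta\le\eta\,\mathrm{vol}\,Q]\le C\eta$ for all $\eta>0$, where $C$ depends only on $d$.*

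**Proof of Theorem 1.** By (6), there is a set $Z\subset\partial\Omega$ of at most $Ch^{-(d-1)/2}=CN$ points whose caps $Q_0(z)$ cover $\partial\Omega$. Let $G$ be the event that $\Omega$ is regular and $J(z)<k_1$ for all $z\in Z$. We have $\lambda^{k_1}\ge\rho/h$, which is a positive power of $n$. So Lemma 3.2 and (7) give $\mathbb P[G]\to1$.

*Step 1: a high value requires a thin simplex.* The functions $\ell_z$ are uniformly bounded on $\Omega$. Fix a constant $t_0\ge M$ such that $t_0/2$ exceeds both this bound and $C_2$.

Suppose that $G$ holds and $\hat f_S(x)>t\ge t_0$. Choose a piece $a$ with $a(x)>t$. An affine function attains its maximum on $\partial\Omega$, so $a>t$ somewhere in $Q_0(z)$ for some $z\in Z$. Put $j=J(z)$ and $Q=Q_{j+1}(z)$.

By item 2 of Lemma 4.3, $a-\ell_z$ is negative outside $Q$. It exceeds $t/2$ at $x$, and it is nonnegative at the corners of a contact simplex $\Delta$. Hence $x\in Q$ and $\Delta\subseteq Q$. By item 1, its values at the corners are at most $\sqrt{C_2\nu_{j+1}}$.

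Each barycentric coordinate of $x$ with respect to $\Delta$ is, up to sign, the volume of a simplex inside $Q$ divided by the volume of $\Delta$. Therefore
$$\frac t2\le(d+1)\sqrt{C_2\nu_{j+1}}\;\frac{\mu(Q)}{\mu(\Delta)}.$$
Let $E(z,j,t)$ be the event that $J(z)=j$ and some $d+1$ inputs in $Q_{j+1}(z)$ span a simplex satisfying this inequality. We have shown that, on $G$, the set $\{\hat f_S>t\}$ is covered by the caps $Q_{j+1}(z)$ with $z\in Z$ and $k_0\le j<k_1$ for which $E(z,j,t)$ occurs.

*Step 2: thin simplices are rare.* Take a union bound over the choice of the $d+1$ inputs. Apply Lemma C.1 to them, and apply (7) conditionally on them. This gives
$$\mathbb P[E(z,j,t)]\le\nu_{j+1}^{\,d+1}\cdot\frac{C\sqrt{\nu_{j+1}}}t\cdot C_q\lambda^{-qj}.$$
For $q$ large, it follows that $\sum_j(1+\nu_{j+1})\,\mathbb P[E(z,j,t)]\le C/t$. Summing over $Z$, we obtain for all $t\ge t_0$

$$\mathbb P\Big[G,\ \max_\Omega\hat f_S>t\Big]\le\frac{CN}t,\qquad\mathbb E\big[\mathbf 1_G\,\mu\{\hat f_S>t\}\big]\le\frac{CN}{nt}.\tag{11}$$

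On $G$ we also have $\hat f_S\ge-M-1$ by Lemma 3.3. Hence $\max_\Omega|\hat f_S|=O_{\mathbb P}(N)$.

*Step 3: the risk.* On $G$, the error is bounded by a constant on the set $\{\hat f_S\le t_0\}$. By item 2 of Lemma 3.3, and Jensen's inequality if $p<2$, this set contributes at most $C_pn^{-\kappa\min\{p,2\}/2}$ to $\mathcal R_p$.

On the remaining set, $|\hat f_S-f^*|\le2\hat f_S$. For $A\ge1$, put
$$W=\mathbf 1_G\int_{\{\hat f_S>t_0\}}\min\{\hat f_S,AN\}^p\,d\mu .$$
Since $p>1$, (11) gives
$$\mathbb EW\le\frac{CN}n\Big(t_0^{p-1}+\int_{t_0}^{AN}p\,t^{p-2}\,dt\Big)\le C_pA^{p-1}\frac{N^p}n .$$
By (11) and Markov's inequality, with probability at least $\mathbb P[G]-C_p/A$ the event $G$ holds, $\max\hat f_S\le AN$, and $W\le A^pN^p/n$. The remaining set then contributes at most $(2A)^pN^p/n$. As $A$ is arbitrary, the theorem follows. ∎

**Proof of Lemma C.1.** By John's theorem and affine invariance, assume $B(0,1)\subseteq Q\subseteq B(0,d)$. Call the points $u_0,\dots,u_d$, and let $D_j$ be the distance from $u_j$ to the affine hull of $u_0,\dots,u_{j-1}$. Then $\mathrm{vol}\,\Delta=D_1\cdots D_d/d!$.

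Each point has bounded density and bounded support. Conditionally on the earlier points, we therefore have $\mathbb P[D_d\le s]\le Cs$. For $j<d$ the affine hull has codimension at least two, so the conditional expectation of $1/D_j$ is at most $C$. The probability in question is thus at most $C\eta\,\mathbb E\prod_{j<d}D_j^{-1}\le C\eta$. ∎

## D Proof of Theorem 2

A point drawn from $\mu$ can be written as $rz$, where $r\in[0,1]$ has density $dr^{d-1}$ and $z\in\partial\Omega$ is independent of $r$. Let $\omega$ be the law of $z$. It has a positive density with respect to surface measure, so $\omega(U)>0$. Let $D$ be the diameter of $\Omega$. Since $B(0,1)\subseteq\Omega$,

$$B(rz,1-r)\subseteq\Omega\qquad\text{and}\qquad rz\in Q(z,D(1-r)).\tag{12}$$

Let $K$ be the convex hull of the inputs. If $0\in\operatorname{int}K$, put $r(z)=\max\{r:rz\in K\}$. Given $\delta,H>0$, call $z\in U$ *good* if:

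- $0\in\operatorname{int}K$ and $1/2\le r(z)\le1-2\delta h$;
- $r(z)z$ is a convex combination of at most $d$ inputs whose fitted values are at most $H$.

The next two lemmas are proved after the theorem.

**Lemma D.1.** *For every $\eta>0$ there are $\delta,H>0$ such that, for large $n$, each $z\in U$ is good with probability at least $1-\eta$.*

**Lemma D.2.** *Let $f$ be convex, with $f(x)\ge H+1$ and $f(x')\le H$. Suppose that $|x-x'|\le A/n$ and $B(x,\delta h)\subseteq\Omega$. Then $f\ge\delta N/(2A)$ on some cap of depth $\delta h/2$.*

**Proof of Theorem 2.** Take $\delta$ and $H$ from Lemma D.1, applied with $\eta/4$. Let $G$ be the event that the good points have $\omega$-measure at least $\omega(U)/2$. By Fubini's theorem and Markov's inequality, $\mathbb P[G]\ge1-\eta/2$.

Let $A$ be a constant chosen below. Call a function *spiky* if it is at least $\delta N/(2A)$ on some cap of depth $\delta h/2$. Call a sample *tame* if it has an LSE that is not spiky.

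A *certificate* in a sample is a set of at most $d+1$ examples of the following form:

- One of them has fitted value at least $H+1$, and its input $x$ satisfies $B(x,\delta h)\subseteq\Omega$.
- The others have fitted values at most $H$, and the hull of their inputs is within distance $A/n$ of $x$.

By convexity and Lemma D.2, a sample with a certificate is not tame.

Add an independent example $(x_{n+1},y_{n+1})$ to $S$, and call the result $S^+$. The parameters $n,h,N$ in the definitions above stay unchanged. Call an example of $S^+$ *pivotal* if $S^+$ has a certificate, and removing this example leaves a tame sample with the same fitted values at the other $n$ examples.

*Step 1: few examples are pivotal.* Suppose $S^+$ has a certificate, and fix one. A pivotal example must belong to it, since otherwise the certificate would survive the removal. So at most $d+1$ examples are pivotal. By exchangeability,

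$$\mathbb P[\text{example }n+1\text{ is pivotal}]\le\frac{d+1}{n+1}.\tag{13}$$

*Step 2: the new example is often pivotal.* Suppose that $S$ is tame and $G$ holds. Consider the event that
$$x_{n+1}=rz\ \text{ with $z$ good},\qquad r(z)<r\le r(z)+\frac A{Dn},\qquad y_{n+1}\ge H+1 .$$
Since $nh=N\to\infty$, we have $A/(Dn)\le\delta h$ for large $n$. So all these values of $r$ lie in $[1/2,1-\delta h]$. Conditionally on $S$, the event has probability at least
$$\frac{\omega(U)}2\cdot d\,2^{1-d}\cdot\frac A{Dn}\cdot\mathbb P[\epsilon_1\ge H+1+M]=:\frac{c_1A}n,$$
where $c_1>0$ does not depend on $A$.

We claim that on this event the new example is pivotal. Let $f$ be an LSE of $S$ that is not spiky, and put $x'=r(z)z$. Then $f(x')\le H$ and $|x_{n+1}-x'|\le A/n$. Also, $B(x_{n+1},\delta h)\subseteq\Omega$ by (12). Lemma D.2 therefore forces $f(x_{n+1})<H+1\le y_{n+1}$.

Since $x_{n+1}\notin K$, there is an affine $a$ with $a\le0$ on $K$ and $a(x_{n+1})=y_{n+1}-f(x_{n+1})$. The convex function $f+\max\{a,0\}$ has minimal error on $S$ and zero error on the new example, so it is an LSE of $S^+$. Thus the old fitted values are unchanged and the new one equals $y_{n+1}$. The new example and the at most $d$ examples that represent $x'$ form a certificate. This proves the claim.

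*Step 3: conclusion.* Comparing Step 2 with (13) gives
$$\mathbb P[S\text{ is tame},\ G]\le\frac{d+1}{c_1A}.$$
Choose $A=2(d+1)/(c_1\eta)$. Then with probability at least $1-\eta$, every LSE is spiky.

Since $\partial\Omega$ is $C^2$, every boundary point is touched from inside by a ball of a fixed radius. So every cap of depth $\delta h/2$ has measure at least $c(\delta h)^{(d+1)/2}=c\,\delta^{(d+1)/2}/n$. On its cap, a spiky function exceeds $f^*$ by at least $\delta N/(2A)-M\ge\delta N/(4A)$. ∎

**Proof of Lemma D.1.** By (7), choose a constant $j\ge k_0$ with $\mathbb P[J(z)>j]\le\eta/3$. By (6), choose $\delta$ with $n\mu(Q(z,2D\delta h))\le\eta/3$. Both choices are uniform in $z\in U$. With probability at least $1-\eta$, the domain $\Omega$ is regular, $J(z)\le j$, and $Q(z,2D\delta h)$ contains no input. We show that $z$ is then good.

By regularity of $\Omega$, every open half-space with $0$ on its boundary contains an input. Hence $0\in\operatorname{int}K$. The empty cap is disjoint from $K$, so (12) gives $r(z)\le1-2\delta h$.

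Let $a$ be a nonconstant affine function with $a\le0$ on $K$ and $a(r(z)z)=0$. Then $a(0)<0$, and so $a(z)>0$. Suppose that $a\ge0$ somewhere in $\Omega\setminus Q_j$. Lemma 4.2 with $x=z$, together with the regularity of $Q_j$, would then give an input at which $a>0$. This is impossible, so the face $K\cap\{a=0\}$ lies in $Q_j$.

By Carathéodory's theorem in this face, $r(z)z$ is a convex combination of at most $d$ inputs in $Q_j$. By Lemma 4.3, their fitted values are at most $M+\sqrt{C_2\nu_j}$, which is bounded by a constant $H$. Finally, (6) gives $1-r(z)\le|z-r(z)z|\le C\sqrt{\lambda^jh}\le1/2$. ∎

**Proof of Lemma D.2.** Let $\xi$ be a subgradient of $f$ at the interior point $x$. Then $\langle\xi,x-x'\rangle\ge1$, so $|\xi|\ge n/A$. Put $u=\xi/|\xi|$, and consider the cap of depth $\delta h/2$ with outer normal $u$. Since $x+\delta hu\in\Omega$, each point $x''$ of this cap has $\langle u,x''-x\rangle\ge\delta h/2$. Hence
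$$f(x'')\ge f(x)+\frac nA\cdot\frac{\delta h}2\ge\frac{\delta N}{2A}.\qquad∎$$

## E Proof of Theorem 3

In this appendix, $\Lambda$ denotes a power of $\log n$ whose exponent depends only on $\Omega$ and may change between occurrences. We use a crude form of the cap covering theorem of Bárány and Larman (1988), and give its short proof at the end.

**Lemma E.1.** *For each $v\in[1/n,1]$ there is a family $\mathcal Q_v$ of at most $\Lambda$ convex bodies in $\Omega$, each of measure at most $4^dv$, such that every cap of measure at most $v$ lies in one of them.*

**Proof of Theorem 3.** Put $v_0=(\log n)^2/n$. The following events all hold with probability tending to one.

- (a) $\Omega$ is regular, and $|\epsilon_i|\le\log n$ for all $i$.
- (b) Every half-space $E$ satisfies $n\mu(E)\le C(\#E+\log n)$.
- (c) For every $v=2^{-j}\in[1/n,1]$, the union of $\mathcal Q_v$ contains at most $\Lambda nv$ inputs.
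- (d) Any $d+1$ inputs in a common member of $\mathcal Q_{v_0}$ span a simplex of measure at least $1/(\Lambda n)$.

Event (a) follows from Lemma 3.2 and Gaussian tails. For (b), the relative deviation bound for VC classes (Vapnik, 1998, Chapter 4) gives $n\mu(E)-\#E\le C\sqrt{n\mu(E)\log n}$ for all half-spaces, with probability tending to one. Event (c) follows from Markov's inequality and a union bound. For (d), Lemma C.1 bounds the failure probability in one member $Q$ by $C(n\mu(Q))^d/\Lambda$, and we take the exponent in $\Lambda$ large enough for a union bound.

Assume (a)–(d). Put $\ell=-M-1$, so that $F=\hat f_S-\ell\ge0$ by Lemma 3.3. Suppose an affine function $a$ has maximum $T>t>0$ on $\Omega$. Shrinking $\Omega\cap\{a\ge0\}$ toward a maximizer by the factor $1-t/T$ shows that

$$\mu\{a>t\}\ge(1-t/T)^d\,\mu\{a\ge0\}.\tag{14}$$

*Step 1: the fitted values.* Let $k(t)$ be the number of inputs with $F(x_i)>t$, and put $\delta=1/\log n$. Given $t>0$, apply Lemma 4.1, deleting the pieces of $F$ whose maximum on $\Omega$ exceeds $(1+\delta)t$.

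For a deleted piece $a$, the set $\{a>t\}$ contains at most $k(t)$ inputs. So (b) and (14) give
$$\mu\{a\ge0\}\le(2/\delta)^d\,\frac{C(k(t)+\log n)}n\le\frac{\Lambda(k(t)+1)}n .$$
By Lemma E.1 and (c), $w$ is positive on at most $\Lambda(k(t)+1)$ inputs. Since $|y_i-\ell|\le2\log n$, Lemma 4.1 and Cauchy–Schwarz give $\sum w(x_i)^2\le\Lambda(k(t)+1)$.

Every input with $F>(1+2\delta)t$ has $w>\delta t$. Hence
$$k((1+2\delta)t)\le\frac{\Lambda\,(k(t)+1)}{t^2}.$$
Let $t_1=2\sqrt\Lambda$, with $\Lambda$ as in this display. Since $k$ takes integer values, $k((1+2\delta)t)\le k(t)/2$ for all $t\ge t_1$. After $\lfloor\log_2n\rfloor+1$ steps the count is zero, and $t$ has grown by a factor of at most $e^4$. Thus $F(x_i)\le t_2:=e^4t_1$ for all $i$.

*Step 2: the pieces.* Let $a$ be a piece of $F$ with maximum $T>2t_2$. The set $\{a>t_2\}$ contains no input, so (b) and (14) give $\mu\{a\ge0\}\le v_0$. A contact simplex of $a$ lies in $\{0\le a\le t_2\}$, and hence in a member of $\mathcal Q_{v_0}$. By (14), its measure is at most
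$$\big(1-(1-t_2/T)^d\big)v_0\le d\,v_0t_2/T .$$
Now (d) gives $T\le\Lambda$. This proves that $\max_\Omega|\hat f_S|\le\Gamma$ with probability tending to one, for a deterministic $\Gamma=(\log n)^C\ge\max\{M,1\}$.

*Step 3: the risk.* On this event $|\hat f_S-f^*|\le2\Gamma\min\{|\hat f_S-f^*|,1\}$. So item 2 of Lemma 3.3 gives $\mathcal R_p(\hat f_S)\to0$ for every $p$.

For the rate we use Han and Wellner (2016, Theorems 3.1 and 3.6). They consider least squares over the convex functions bounded by $1$ on a polytope, with a target in that class. They show that the expected squared risk of a minimizer is $O(r_n\log n)$, with a constant that depends on the noise only through an upper bound on $\mathbb Ee^{2|\epsilon_1|}$.

Apply this to the labels $y_i/\Gamma$, whose noise level is at most $\sigma$. When $\max|\hat f_S|\le\Gamma$, the function $\hat f_S/\Gamma$ is such a minimizer. Therefore $\mathcal R_2(\hat f_S)=O_{\mathbb P}(\Gamma^2r_n\log n)$. ∎

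**Proof of Lemma E.1.** After enlarging the cap, we may assume that it equals $\Omega\cap\{a\ge0\}$ for a nonconstant affine $a$ and has measure exactly $v$. Let $u_0,\dots,u_m$ be the vertices of $\Omega$, where $u_0$ maximizes $a$. For $j\ge1$, let $t_j$ be the largest $t\le1$ such that $u_0+t(u_j-u_0)$ lies in the cap. If $t_j<1$, the cap has depth at most $t_j|u_j-u_0|$. Hence $t_j\ge cv$ in all cases.

Round each $t_j$ down to a power of two $t_j'$, and put
$$P=\operatorname{conv}\big(\{u_0\}\cup\{u_0+t_j'(u_j-u_0):j\ge1\}\big).$$
This polytope lies in the cap, so $\mu(P)\le v$. There are at most $(m+1)(C\log n)^m$ possibilities for $P$.

A point $x$ of the cap has the form $u_0+\sum_j\beta_j(u_j-u_0)$, with $\beta_j\ge0$ and $\sum_j\beta_j\le1$. Since $1/t_j\le1+(a(u_0)-a(u_j))/a(u_0)$,
$$\sum_j\frac{\beta_j}{t_j'}\le2\Big(1+\frac{a(u_0)-a(x)}{a(u_0)}\Big)\le4 .$$
So the cap lies in $\Omega\cap(u_0+4(P-u_0))$, and these sets form the required family. ∎
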